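# An Ordinal Characterization of Mutual and Directed Information by Systems with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derpich and Østergaard showed that, in a feedback loop driven by independent exogenous signals, directed information obeys a conservation law and a data-processing inequality. We ask which other measures of information obey the same two laws. Working on finite alphabets, we replace mutual information by an arbitrary symmetric functional of a joint law, and directed information by an arbitrary functional of the law of two sequences. Our first result assumes that the symmetric functional is lower semicontinuous. The two laws then hold if and only if both functionals are one and the same non-decreasing function of their Shannon counterparts. No additivity, chain rule, convexity or normalization is assumed. Our second result drops semicontinuity: the two laws still prevent the symmetric functional from reversing a strict comparison of mutual informations, with a single exception caused by zero probabilities. Our third result is that, among lower semicontinuous divergences, only non-decreasing functions of relative entropy yield a directed information that satisfies the closed-loop inequality. Without feedback, every divergence does. Examples show that neither symmetry nor semicontinuity can be omitted from the first result.

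## 1. Introduction

If $a'\leftrightarrow a\leftrightarrow b\leftrightarrow b'$ is a Markov chain, then
$$I(a;b)\ge I(a';b').\tag{1}$$
This inequality says little about Shannon's particular formula. It also holds for every $f$-information [4,5], for the Rényi informations, for maximal correlation and for many other functionals.

In the presence of feedback, the role of mutual information passes to Massey's directed information [2,3],
$$I(x^k\to y^k)=\sum_{i=1}^k I(x^i;y(i)\mid y^{i-1}),$$
where $x^i=(x(1),\dots,x(i))$. Derpich and Østergaard [1] studied it in the loop of Figure 1. With the loop delay placed in the first block, the equations are
$$e(i)=\mathcal S_1(u^{i-1},r),\quad x(i)=\mathcal S_2(e^i,p),\quad y(i)=\mathcal S_3(x^i,s),\quad u(i)=\mathcal S_4(y^i,q),\tag{2}$$
for $i=1,\dots,k$. The blocks are deterministic and may vary with time. Throughout this paper the exogenous signals $r,p,s,q$ are mutually independent, all random variables take finitely many values, and logarithms are natural.

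```
           r            p
           |            |
           v     e      v
    +---> [S1] ------> [S2] ----+
  u |                           | x
    +---- [S4] <------ [S3] <---+
           ^     y      ^
           |            |
           q            s
```
*Figure 1. The feedback system (2).*

For this system, the first two theorems of [1] give a conservation law and a closed-loop version of (1):
$$I(x^k\to y^k)=I(p,q,r;y^k),\qquad I(x^k\to y^k)\ge I(e^k\to u^k).\tag{3}$$

Are the laws (3), like (1), shared by a large family of measures? We show that, among symmetric lower semicontinuous measures, they determine Shannon's quantities up to a monotone change of scale.

### 1.1. Main Contributions

A *dependence measure* $\Phi(a;b)\in[-\infty,\infty]$ is a function of the joint law of $(a,b)$ that ignores the names of the symbols and the symbols of probability zero, and that is **symmetric**: $\Phi(a;b)=\Phi(b;a)$. We call it lower semicontinuous if it is so on each fixed product of alphabets. A *directed measure* $\Psi(x^k\to y^k)$ is any extended-real function of the joint law of two sequences of equal length.

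**Definition 1.** We say that $(\Phi,\Psi)$ is *admissible* if, in every system (2),
$$\Psi(x^k\to y^k)=\Phi(p,q,r;y^k),\tag{C}$$
$$\Psi(x^k\to y^k)\ge\Psi(e^k\to u^k).\tag{D}$$

These requirements only compare values and never add or average them. They can therefore determine a measure at most up to a monotone transformation, and our first theorem says that they do.

**Theorem 1.** *Let $\Phi$ be a lower semicontinuous dependence measure and $\Psi$ a directed measure. Then $(\Phi,\Psi)$ is admissible if and only if there is a non-decreasing, left-continuous function $g$ on $[0,\infty)$ such that*
$$\Phi(a;b)=g\big(I(a;b)\big),\qquad \Psi(x^k\to y^k)=g\big(I(x^k\to y^k)\big)$$
*for all joint laws on finite alphabets.*

Theorem 1 follows from a statement that needs no regularity. Say that the pair $(a;b)$ *has a zero* if $P_{ab}(i,j)=0$ for some $i,j$ with $P_a(i)P_b(j)>0$.

**Theorem 2.** *Suppose $I(a;b)\ne I(a';b')$. The following are equivalent:*

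1. *$\Phi(a;b)\ge\Phi(a';b')$ for every admissible $(\Phi,\Psi)$.*
2. *$I(a;b)>I(a';b')$, and either $(a';b')$ has no zero or $(a;b)$ has one.*

Both theorems are proved in Section 3.

**Remark 1.** Beyond (1) and symmetry, the proof uses just one consequence of feedback:
$$\Phi(a,q;b)\ge\Phi(a;b,q)\qquad\text{whenever } q \text{ is independent of } a.$$
It comes from a loop of two samples. Under condition 2, we pass from $(a;b)$ to $(a';b')$ by a finite chain of exact steps, each an instance of (1), of this inequality or of its mirror image. The chain uses no independent copies of either pair and does not depend on $\Phi$.

The usual way to generalize directed information is to change the underlying divergence. Here a *divergence* $\mathbb D(P\|R)$ is any extended-real function of two laws $P\ll R$ on a finite set that does not increase when one channel is applied to both. Relative entropy is written $D(P\|R)$. Put
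$$\widetilde P(x^k,y^k)=P(y^k)\prod_{i=1}^kP(x(i)\mid x^{i-1},y^{i-1}),\tag{4}$$
with arbitrary conditional laws after histories of probability zero, and define
$$\Phi_{\mathbb D}(a;b)=\mathbb D(P_{ab}\|P_a\times P_b),\qquad \Psi_{\mathbb D}(x^k\to y^k)=\mathbb D(P_{x^ky^k}\|\widetilde P).$$
For $\mathbb D=D$ these are the mutual and directed informations. For every $\mathbb D$, symmetry is automatic and so is (C), by Proposition 1 below. Only (D) remains in question.

**Theorem 3.** *For a lower semicontinuous divergence $\mathbb D$, the following are equivalent:*

1. *$\Psi_{\mathbb D}$ satisfies (D) in every system (2).*
2. *$\mathbb D(P_{zw}\|P_zR_{w|z})\le\mathbb D(P_{zw}\|R_{zw})$ for all $P_{zw}\ll R_{zw}$.*
3. *$\mathbb D(P\|R)=g(D(P\|R))$ for some non-decreasing $g$ and all $P\ll R$.*

The chain rule splits relative entropy into a marginal term and a conditional term. The equivalence of 2 and 3 shows that relative entropy is identified, up to a monotone transformation, by semicontinuity and the requirement that neither term exceed the total.

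### 1.2. Existing Related Results

Csiszár [4] and Ziv and Zakai [5] introduced the $f$-informations and proved (1) for them. The closed-loop laws (3) are from [1], where they are proved with the chain rule of mutual information.

The characterizations of Shannon's measures known to us involve an arithmetic hypothesis. The classical ones, surveyed in [6], use additivity, recursivity or a sum form, and Fullwood's characterization of mutual information [7] also imposes additive identities. Jiao, Courtade, No, Venkat and Weissman [8] single out relative entropy by data processing, but within the class of Bregman divergences on at least three symbols. Similarly, [9] singles out mutual information among reductions of an expected loss. Wilming, Gallego and Eisert [10] characterize quantum relative entropy by continuity, data processing, additivity and superadditivity. Additivity and data processing alone leave all mixtures of Rényi divergences [11]. We know of no earlier characterization of mutual or directed information, among arbitrary functionals, that uses only comparisons of their values.

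The results closest in spirit to Theorem 2 are those of Müller and Pastena [12] and of Rethinasamy and Wilde [13]. There, entropy or relative entropy decides whether a single system can be transformed into another, and [12] also has a side condition on supports. Those transformations borrow auxiliary systems, called catalysts, so one needs some additivity to cancel the catalyst before drawing a conclusion about a functional. Our chains use no catalyst.

Several devices in the proofs are borrowed. Symmetrizing with a shared random permutation is familiar from coding theory [14]. Splitting symbols to make a reference law uniform is standard in thermodynamic resource theories [15]. Section 3.2 imitates quasi-static protocols such as that of [16], in which many small steps each waste only a second-order amount. The update $R_{zw}\mapsto P_zR_{w|z}$ is Jeffrey's rule [17].

### 1.3. Outline of the Paper

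Section 2 extends the conservation law to all divergences and reduces admissibility to two rules. Section 3 proves Theorems 1 and 2, and Section 4 proves Theorem 3. Section 5 gives an explicit violation of (D) and examines the hypotheses. Section 6 concludes, and Appendix A contains an approximation lemma.

## 2. Preliminaries

We write $a\perp b$ for independence. A law is *rational* if all its probabilities are rational, and *positive* if none of them is zero.

### 2.1. Dichotomies and Their Spectra

A *dichotomy* $(P,R)$ consists of two laws $P\ll R$ on a finite set. Its *spectrum* is the law of $P(w)/R(w)$ when $w\sim R$. The spectrum of a pair $(a;b)$ is that of $(P_{ab},P_a\times P_b)$. Thus a pair has a zero exactly when its spectrum has an atom at $0$. We use three elementary facts.

- Splitting a symbol into parts, in the same proportions under $P$ and $R$, preserves the spectrum.
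- The spectrum is determined by the values of $P$ and $R$ on the support of $P$, since the remaining mass sits at $0$.
- Two dichotomies with the same spectrum are images of each other under channels. The channel computes the likelihood ratio and draws a symbol from the other reference law conditioned on that ratio. Hence every divergence is a function of the spectrum.

In particular, the arbitrary choices in (4) do not affect $\Psi_{\mathbb D}$.

### 2.2. A Conservation Law for the Whole Spectrum

**Proposition 1.** *In every system (2), the pair $(p,q,r;y^k)$ has the same spectrum as $(P_{x^ky^k},\widetilde P)$.*

*Proof.* Let $\theta=(p,q,r)$. By (2), there are maps $\varphi_i$ with $x(i)=\varphi_i(\theta,y^{i-1})$. For deterministic sequences $\xi^k,\eta^k$, put
$$V(\xi^k,\eta^k)=\Pr\{\varphi_i(\theta,\eta^{i-1})=\xi(i)\ \ \forall i\},\qquad W(\xi^k,\eta^k)=\Pr\{\mathcal S_3(\xi^i,s)=\eta(i)\ \ \forall i\}.$$
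Since $s\perp\theta$, we have $\Pr\{y^k=\eta^k\mid\theta\}=W(\xi^k,\eta^k)$, where $\xi(i)=\varphi_i(\theta,\eta^{i-1})$. It follows that $P_{x^ky^k}=VW$.

The likelihood ratio of the pair $(\theta;y^k)$ at $(\theta,\eta^k)$ is therefore $W(\xi^k,\eta^k)/P_{y^k}(\eta^k)$. When $(\theta,\eta^k)\sim P_\theta\times P_{y^k}$, the law of $(\xi^k,\eta^k)$ is $VP_{y^k}$. So $(\theta;y^k)$ has the spectrum of $(VW,VP_{y^k})$.

The same factorization holds for the laws of $(x^i,y^{i-1})$ and $(x^{i-1},y^{i-1})$. Taking ratios shows that $V$ equals the product in (4) on the support of $P_{x^ky^k}$. Thus $VP_{y^k}=\widetilde P$ on that support, which suffices. ∎

Consequently, any dependence measure that is a function of the spectrum has a directed measure satisfying (C). For $\Phi_{\mathbb D}$ that directed measure is $\Psi_{\mathbb D}$.

### 2.3. Reduction to Two Rules

**Lemma 1.** *Suppose (C) holds. Then (D) holds if and only if $\Phi$ obeys the following rules:*

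- **(R1)** *$\Phi(a;b)\ge\Phi(a';b')$ whenever $a'\leftrightarrow a\leftrightarrow b\leftrightarrow b'$.*
- **(R2)** *$\Phi(a,q;b)\ge\Phi(a;b,q)$ whenever $q\perp a$.*

*Proof.* Any system (2) can be redrawn with the cascade of $\mathcal S_2,\mathcal S_3,\mathcal S_4$ as its third block and with plain wires as its second and fourth. For the redrawn system, (C) reads $\Psi(e^k\to u^k)=\Phi(r;u^k)$. Hence (D) is equivalent to
$$\Phi(p,q,r;y^k)\ge\Phi(r;u^k).\tag{5}$$

Suppose the rules hold. Since $q\perp(p,r)$ and $u^k$ is a function of $(y^k,q)$,
$$\Phi(p,q,r;y^k)\ge\Phi(p,r;y^k,q)\ge\Phi(r;u^k).\tag{6}$$

Conversely, suppose (D) holds. Every finite channel is a deterministic function of its input and an independent finite noise. Taking $k=1$, $x=e=r=a$ and $y=b$, with $p$ and $q$ constant, (C) gives $\Psi(a\to b)=\Phi(a;b)$. Then (D) for the one-sample system $(e,x,y,u)=(a',a,b,b')$ is (R1).

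For (R2), take $k=2$, $r=a$ and $p$ constant. At time 1, let $e,x,y$ be constant and let $u(1)=q$. At time 2, let
$$e(2)=x(2)=(r,u(1)),\qquad y(2)=u(2)=b,$$
where $\mathcal S_3$ draws $b$ from $P_{b|a,q}$. For this system, (5) is (R2). ∎

The proof does not use the symmetry of $\Phi$.

**Remark 2.** If $\mathcal S_1$ ignores $u$, then $q\perp(p,r,y^k)$, and the first inequality in (6) is an equality by (R1). So every $\Psi_{\mathbb D}$ satisfies (D) when the loop is open.

## 3. Proof of Theorems 1 and 2

Write $(a;b)\succeq(a';b')$ if a finite chain leads from the first law to the second, each step going from the left side to the right side of (R1), of (R2), or of (R2) with the two arguments exchanged. Write $\sim$ when $\succeq$ holds in both directions. By Lemma 1 and symmetry,
$$(a;b)\succeq(a';b')\quad\Longrightarrow\quad\Phi(a;b)\ge\Phi(a';b')\ \text{ for every admissible }(\Phi,\Psi).\tag{7}$$

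The following equivalences, and their mirror images, will be used repeatedly.

- **(E1)** If $a'\leftrightarrow a\leftrightarrow b$ and $a\leftrightarrow a'\leftrightarrow b$, then $(a;b)\sim(a';b)$. This covers relabeling, splitting symbols, adjoining independent randomness and passing to a sufficient statistic.
- **(E2)** If $a$ is uniform and $\pi$ is a random permutation of its alphabet, independent of $(a,b)$, then $(a;b)\sim(\pi(a);b,\pi)$.

The first is (R1) in both directions. For the second, (E1) gives $(a;b)\sim(\pi(a),\pi;b)$. Now $\pi\perp\pi(a)$ and $\pi\perp b$, so (R2) and its mirror image move $\pi$ across in either direction.

### 3.1. Only the Spectrum Matters

**Lemma 2.** *Two pairs with rational marginals and the same spectrum are equivalent.*

*Proof.* By splitting symbols, we may assume that both pairs take values in $\mathbb Z_n\times\mathbb Z_n$, for a common $n$, and have uniform marginals. Their probability matrices then have the same multiset $\mathcal M$ of $n^2$ entries. It suffices to show that such a pair $(a;b)$ is equivalent to one whose law depends only on $\mathcal M$.

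Let $\kappa$ be uniform on $\mathbb Z_n$ and independent of $(a,b)$. By (E2),
$$(a;b)\sim(a_1;b_1),\qquad a_1=a+\kappa,\quad b_1=(b,\kappa).$$
Here $b_1$ is uniform on $\mathbb Z_n^2$, and
$$\Pr\{b_1=(j,l)\mid a_1=i\}=P_{ab}(i-l,j).$$
So, for every $i$, the conditional law of $b_1$ is an arrangement of the whole multiset $\mathcal M$.

Next let $\pi$ be an independent, uniformly distributed permutation of $\mathbb Z_n^2$. Let the random vector $v$ be the conditional law of $\pi(b_1)$ given $(a_1,\pi)$. It is a sufficient statistic, so the mirror image of (E2), followed by (E1), gives
$$(a_1;b_1)\sim(a_1,\pi;\pi(b_1))\sim(v;\pi(b_1)).$$
In the last pair, $v$ is a uniformly random arrangement of $\mathcal M$, and the second variable is drawn from $v$. This law depends only on $\mathcal M$. ∎

For a dichotomy $(P,R)$ with $R$ rational and positive, let $[P,R]$ denote any pair with rational marginals and the spectrum of $(P,R)$. By Lemma 2, the choice does not matter.

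Such a pair exists. Split symbols so that $R$ is uniform on a finite abelian group, and take $(a;a+w)$ with $a$ uniform and $w\sim P$ independent of $a$. The mutual information of $[P,R]$ is $D(P\|R)$.

**Lemma 3.** *Let the reference laws $R$ and $R_{zw}$ be rational and positive.*

1. *If $R$ is uniform and $P'$ is a convex combination of rearrangements of $P$, then $[P,R]\succeq[P',R]$.*
2. *$[P_{zw},R_{zw}]\succeq[P_w,R_w]$.*
3. *If $P_z$ is rational and positive, then $[P_{zw},R_{zw}]\succeq[P_{zw},P_zR_{w|z}]$.*

*Proof.* (1) Take independent $w,\pi,\sigma$, where $w\sim P$, the permutation $\pi$ is uniform, and the random permutation $\sigma$ satisfies $\sigma(w)\sim P'$. The pair $(\pi;\pi(w))$ has uniform marginals and the spectrum of $(P,R)$.

The permutation $\pi'=\pi\sigma^{-1}$ is obtained from $\pi$ by a channel. It is uniform and independent of $(\sigma,w)$. Since $\pi(w)=\pi'(\sigma(w))$, the pair $(\pi';\pi(w))$ represents $[P',R]$. Apply (R1).

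(2) Split symbols so that $R_{zw}$ becomes uniform, and average the first law over all permutations that preserve the value of $w$. The resulting dichotomy has the spectrum of $(P_w,R_w)$. Apply part 1.

(3) Choose common denominators $m$ for $R_z$ and $n$ for $R_{w|z}$. Split each value $i$ of $z$ into $mR_z(i)$ equal parts. Given $z=i$, split each value $j$ of $w$ into $nR_{w|z}(j|i)$ equal parts. Neither spectrum in the statement changes, so we may assume that $R_{zw}$ is uniform on $\mathbb Z_m\times\mathbb Z_n$.

Let $(q,a)$ be uniform on this group and independent of $(z,w)\sim P_{zw}$. Put $b=(q+z,a+w)$. Then $(a,q;b)$ represents $[P_{zw},R_{zw}]$. Since $q\perp a$, rules (R2) and (R1) give
$$(a,q;b)\succeq(a;b,q)\succeq(a;z,a+w).$$
In the last pair, $a$ is uniform, and $a+w$ is uniform and independent of $z$. Its marginals are therefore rational. Its likelihood ratio at $(l;i,j)$ is $nP_{w|z}(j-l\mid i)$, and under the product of its marginals $(i,j-l)$ has law $P_zR_{w|z}$. So it represents $[P_{zw},P_zR_{w|z}]$. ∎

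### 3.2. Moving the Reference Law

Part 3 of Lemma 3 is useful because $z$ may be a noisy observation of $w$ that we design. This lets us move $R$ a short distance in any direction along which $D(P\|R)$ has negative derivative.

**Lemma 4.** *Let $P,R,R'$ be rational laws on one set, with $R$ and $R'$ positive, and put $h=R'/R-1$. If*
$$\sum_wP(w)h(w)>\max_w h(w)^2,\tag{8}$$
*then $[P,R]\succeq[P,R']$.*

*Proof.* Let $\mu$ be the left side of (8). Choose a rational $M>\max|h|$ with $M^2<\mu$, and put $\lambda=M^2/\mu\in(0,1)$. Under both $P$ and $R$, generate $z\in\{-1,0,1\}$ from $w$ by the positive rational channel
$$K(0|w)=1-\lambda,\qquad K(\pm1|w)=\frac\lambda2\Big(1\pm\frac{h(w)}M\Big).$$
This only splits symbols, so $[P,R]\sim[P_{zw},R_{zw}]$.

Since $\sum_wR(w)h(w)=0$, the marginals of $z$ satisfy $P_z(z)/R_z(z)=1+z\mu/M$. The $w$-marginal of $P_zR_{w|z}$ is therefore
$$R(w)\sum_zK(z|w)\Big(1+\frac{z\mu}M\Big)=R(w)\Big(1+\frac{\lambda\mu}{M^2}h(w)\Big)=R'(w).$$
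Apply part 3 and then part 2 of Lemma 3. ∎

**Lemma 5.** *Let $(P,R)$ and $(P',R')$ be dichotomies of rational laws, with $R$ and $R'$ positive, such that $D(P\|R)>D(P'\|R')$. Suppose that $P'$ is positive or that $P$ is not. Then $[P,R]\succeq[P',R']$.*

*Proof.* If $P'=R'$, the target is an independent pair and (R1) suffices. So assume $D(P'\|R')>0$.

If $P'$ is positive and $P$ is not, replace $P$ by $(1-\varepsilon)P+\varepsilon R$, with $\varepsilon>0$ rational and small enough to keep the strict inequality. After splitting symbols, this replacement is allowed by part 1 of Lemma 3. Two cases remain:

- **Case A:** both $P$ and $P'$ are positive.
- **Case B:** neither is positive.

*Step 1: a common first law.* On $\mathcal W=\operatorname{supp}P\times\operatorname{supp}P'$, define
$$\bar P=P\times P',\qquad R_0=R\times P',\qquad R_1=P\times R'.$$
In Case B, add one symbol $*$ that has probability zero under $\bar P$ and carries the missing masses of $R_0$ and $R_1$. In both cases $R_0$ and $R_1$ are positive rational laws. The dichotomies $(\bar P,R_0)$ and $(\bar P,R_1)$ have the spectra of $(P,R)$ and $(P',R')$, respectively.

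For positive laws $T$, put $F(T)=D(\bar P\|T)$, and let $\delta=F(R_0)-F(R_1)>0$.

*Step 2: a descending path.* We claim that a smooth path $(R_t)_{0\le t\le1}$ of positive laws joins $R_0$ to $R_1$ with
$$F(R_t)=F(R_0)-t\delta.\tag{9}$$

In Case A, consider a ray leaving $\bar P$ inside the simplex. Along it, $F$ starts at $0$, has positive derivative after the starting point by strict convexity, and tends to $\infty$ at the boundary. Hence
$$T\longmapsto\Big(\frac{T-\bar P}{\|T-\bar P\|_2},\,F(T)\Big)$$
is a diffeomorphism from the positive laws other than $\bar P$ onto the product of a sphere and $(0,\infty)$. Both relative entropies are positive, so $|\mathcal W|\ge4$. The sphere has dimension $|\mathcal W|-2$ and is therefore connected. Join the two directions by a smooth curve, and let the second coordinate vary linearly.

In Case B, write $T=\rho U$ on $\mathcal W$ and $T(*)=1-\rho$, where $U$ is a positive law on $\mathcal W$ and $0<\rho<1$. Then $F(T)=D(\bar P\|U)-\log\rho$. Hence $T\mapsto(U,F(T))$ is a diffeomorphism onto the convex set $\{(U,v):v>D(\bar P\|U)\}$. A straight segment in that set gives (9).

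*Step 3: finitely many steps.* For $0\le j<N$, put $h_j=R_{(j+1)/N}/R_{j/N}-1$. By (9),
$$\sum_w\bar P(w)h_j(w)\ \ge\ \sum_w\bar P(w)\log(1+h_j(w))=\frac\delta N.$$
The path is smooth and stays in a compact set of positive laws, so $\max_{j,w}h_j(w)^2=O(N^{-2})$. For large $N$, all $N$ steps therefore satisfy (8).

These finitely many strict inequalities survive when the intermediate laws are replaced by nearby rational ones. Applying Lemma 4 a total of $N$ times gives $[\bar P,R_0]\succeq[\bar P,R_1]$. ∎

### 3.3. Completion of the Proofs

*Proof of Theorem 2.* Assume condition 2. Lemma 6 in Appendix A gives dichotomies of rational laws with
$$(a;b)\succeq[P^-,R^-],\qquad [P^+,R^+]\succeq(a';b'),\qquad D(P^-\|R^-)>D(P^+\|R^+).$$
Moreover, $P^-$ is not positive if $(a;b)$ has a zero, and $P^+$ is positive if $(a';b')$ has none. Lemma 5 then gives $[P^-,R^-]\succeq[P^+,R^+]$, and (7) yields condition 1.

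Assume condition 1. Shannon's measures are admissible by (3), so $I(a;b)>I(a';b')$. Let $\Phi_0$ equal $1$ on pairs that have a zero and $0$ on the others. The rest of condition 2 follows once $\Phi_0$ is shown to belong to an admissible $(\Phi_0,\Psi_0)$.

Since $\Phi_0$ is a function of the spectrum, Proposition 1 supplies a $\Psi_0$ satisfying (C). A pair has no zero exactly when $P_{ab}\ge c\,P_a\times P_b$ for some $c>0$. Channels acting on the two sides preserve this bound, which proves (R1). If $q\perp a$ and $(a,q;b)$ has no zero, then $P_{aqb}$ is positive on the product of the three supports, so $(a;b,q)$ has no zero. This proves (R2), and Lemma 1 gives (D). ∎

*Proof of Theorem 1.* Measures of the stated form are admissible by (3). Conversely, let $(\Phi,\Psi)$ be admissible, and suppose $I(a;b)\ge I(a';b')$. We show that $\Phi(a;b)\ge\Phi(a';b')$.

If $I(a';b')=0$, this is (R1). Otherwise, for $0<\varepsilon<1$, let $(a_\varepsilon,b_\varepsilon)$ have the law
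$$(1-\varepsilon)P_{a'b'}+\varepsilon P_{a'}\times P_{b'}.$$
This pair has no zero. By convexity, its mutual information is at most $(1-\varepsilon)I(a';b')$. Theorem 2 and lower semicontinuity give
$$\Phi(a;b)\ge\liminf_{\varepsilon\to0}\Phi(a_\varepsilon;b_\varepsilon)\ge\Phi(a';b').\tag{10}$$
Every number in $[0,\infty)$ is the mutual information of some pair, so $\Phi=g\circ I$ with $g$ non-decreasing on $[0,\infty)$. The second inequality in (10) shows that $g$ is left-continuous.

Finally, every joint law of $(x^k,y^k)$ occurs in a system (2). Let $\mathcal S_2$ and $\mathcal S_4$ be wires, and let $\mathcal S_1$ and $\mathcal S_3$ generate the successive conditional laws. Then (C) and (3) give
$$\Psi(x^k\to y^k)=g\big(I(p,q,r;y^k)\big)=g\big(I(x^k\to y^k)\big).\qquad∎$$

**Remark 3 (Ties).** Suppose $I(a;b)=I(a';b')=c$ and all four marginals are rational. Then condition 1 of Theorem 2 holds if and only if the two spectra coincide.

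Sufficiency is Lemma 2. For necessity, observe that a step which preserves mutual information also preserves the spectrum. For (R1) this is the equality case of data processing for relative entropy. For (R2) the loss is $I(q;b)$, and when it vanishes the two product laws agree. Hence the indicator of "the mutual information exceeds $c$, or the spectrum is that of $(a';b')$" obeys both rules. It is a function of the spectrum, so Proposition 1 and Lemma 1 make it part of an admissible $(\Phi,\Psi)$.

## 4. Relationships Between Divergences and Directed Informations

*Proof of Theorem 3.* Condition 3 implies condition 2 by the chain rule for $D$.

Assume condition 2. The measure $\Phi_{\mathbb D}$ obeys (R1) because $\mathbb D$ is a divergence. Rule (R2) is condition 2 with $z=(b,q)$, $w=a$ and $R=P_a\times P_q\times P_b$. Proposition 1 and Lemma 1 now give condition 1.

Assume condition 1. By Proposition 1 and Theorem 1, $\Phi_{\mathbb D}=g\circ I$ with $g$ non-decreasing and left-continuous. Evaluating this at $[P,R]$ gives $\mathbb D(P\|R)=g(D(P\|R))$ whenever $R$ is rational and positive.

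For a general dichotomy, first delete the symbols with $R(w)=0$. Then pass both laws through erasure channels whose positive, symbol-dependent erasure probabilities tend to zero and make the images $R_n$ of $R$ rational. Let $P_n$ be the images of $P$. We have $(P_n,R_n)\to(P,R)$, so data processing and lower semicontinuity give
$$\mathbb D(P_n\|R_n)\to\mathbb D(P\|R),\qquad D(P_n\|R_n)\to D(P\|R),$$
both from below. Left-continuity of $g$ gives condition 3. ∎

**Corollary 1.** *Let $f$ be convex on $(0,\infty)$, with $f(1)=0$ and $f(0)=f(0+)$. The directed information built from the $f$-divergence $\sum_wR(w)f(P(w)/R(w))$ satisfies (D) in every system (2) if and only if*
$$f(t)=c\,t\log t+c'(t-1)$$
*for some constants $c\ge0$ and $c'$.*

*Proof.* Sufficiency is (3). For necessity, $f$-divergences are lower semicontinuous, so Theorem 3 applies. Erasing every symbol with probability $1-\lambda$ multiplies both the $f$-divergence and $D$ by $\lambda$. Hence $g(\lambda t)=\lambda g(t)$ for $0<\lambda\le1$. The $f$-divergence is finite and non-negative on positive laws, so $g(t)=ct$ with $0\le c<\infty$.

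Put $\phi(t)=f(t)-c\,t\log t$. It has mean zero under every spectrum. For the spectrum supported on two points $0<t_1<1<t_2$, this says that $\phi(t_1)/(t_1-1)=\phi(t_2)/(t_2-1)$. So $\phi(t)/(t-1)$ is constant. ∎

## 5. In-the-Loop Amplification and the Role of the Hypotheses

For measures other than Shannon's, (D) can fail by an arbitrarily large amount.

**Example 1.** Use the two-sample system from the proof of Lemma 1, with a key $q$ uniform on $\mathbb Z_m$ and a message $r$ uniform on $\mathbb Z_n$. With probability $\lambda$, the block $\mathcal S_3$ outputs the correct key and the correct message. Otherwise it outputs a uniformly chosen wrong key and an independent uniform message.

An observer of $y$ cannot tell which case occurred. An observer of $u$ also holds $q$, and so sees the message through an erasure channel. For the $\chi^2$-divergence, Proposition 1 gives
$$\Psi_{\chi^2}(x^2\to y^2)=mn\lambda^2+\frac{m(1-\lambda)^2}{m-1}-1,\qquad \Psi_{\chi^2}(e^2\to u^2)=\lambda(n-1).$$
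Take $n=m^4$ and $\lambda=m^{-3}$. The inner value is then at most $2/(m-1)$, while the outer value is $m-m^{-3}$. As $m$ grows, the first tends to zero and the second to infinity.

In Shannon's terms, the outer link carries $\lambda\log n$. The inner link carries that amount plus $I(q;y^2)$, in agreement with (3).

**Remark 4 (Symmetry is needed).** Let $D_\alpha$ be the Rényi divergence of order $\alpha\in(0,\infty)$, $\alpha\neq1$. Sibson's information [18] is
$$\Phi_\alpha(a;b)=\inf_{T\gg P_b}D_\alpha(P_{ab}\|P_a\times T).$$
The proof of Proposition 1 remains valid with $T$ in place of $P_{y^k}$. So $\Phi_\alpha(p,q,r;y^k)$ depends only on the law of $(x^k,y^k)$, and (C) defines a directed measure.

Rule (R1) follows from data processing for $D_\alpha$. Rule (R2) holds because $T\times P_q$ is a candidate in the infimum for $(a;b,q)$. By Lemma 1, both laws hold.

This functional is continuous, but it is not symmetric. Nor is it a function of $I$, since $\Phi_\alpha(a;a)$ is the Rényi entropy of order $1/\alpha$.

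**Remark 5 (Semicontinuity and feedback are needed).** The measure $\Phi_0$ from Section 3.3 satisfies both laws and is not a function of $I$. If (D) is required only for open loops, then every divergence qualifies, by Proposition 1 and Remark 2.

## 6. Conclusions

The two laws of [1] play different roles. The conservation law holds for the whole likelihood-ratio spectrum, and hence for every divergence. The closed-loop data-processing inequality is far more selective. On finite alphabets, and among symmetric lower semicontinuous measures, the two together leave only monotone functions of Shannon's information. One use of the feedback path, to share a key, is responsible for this.

Two classifications remain open here. We have not described all non-symmetric functionals that obey both laws, a class that contains Sibson's informations. Without semicontinuity, we have also not settled the comparison of pairs that have equal mutual information and irrational marginals.

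## Appendix A. An Approximation Lemma

Since Theorem 2 assumes no continuity of $\Phi$, the rational approximations must be comparable to the given pair under $\succeq$.

**Lemma 6.** *For every pair $(a;b)$ and every $\varepsilon>0$, there are dichotomies $(P^-,R^-)$ and $(P^+,R^+)$ of rational laws, with $R^\pm$ positive, such that*
$$[P^+,R^+]\succeq(a;b)\succeq[P^-,R^-],\qquad |D(P^\pm\|R^\pm)-I(a;b)|<\varepsilon.$$
*If $(a;b)$ has a zero, $P^-$ can be chosen not positive. If it has no zero, $P^+$ can be chosen positive.*

*Proof.* Delete the symbols of probability zero. Each modification below can be made to change the mutual information arbitrarily little, because mutual information is continuous on fixed alphabets.

*Approximation from below.* Erase $a$ and $b$ independently, with small symbol-dependent probabilities chosen to make both marginals rational. This is a step (R1), and it preserves any zero. The resulting pair represents some $[P,R]$ with $R$ uniform.

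Consider the convex hull of the rearrangements of $P$ within its support. If $P$ is uniform on its support, then $P$ is already rational. Otherwise the differences of these rearrangements span all zero-sum vectors on the support, so the hull has non-empty interior among the laws on that support. It therefore contains rational laws $P^-$ arbitrarily close to $P$. Apply part 1 of Lemma 3. Every zero of $P$ is retained.

*Approximation from above, without zeros.* Fix a small $\eta>0$ and a rational law $\nu$ with $(1-\eta)\nu\le P_a$. Consider the channel that keeps its input with probability $1-\eta$ and otherwise draws from the law $(P_a-(1-\eta)\nu)/\eta$. It maps $\nu$ to $P_a$. As a linear map it is invertible, and its inverse preserves total mass and is within $O(\eta)$ of the identity.

Construct such a channel for $b$ as well, and apply the two inverses to $P_{ab}$. For small $\eta$ the result is a positive law with rational marginals, from which (R1) leads to $(a;b)$. It represents some $[P,R]$ with $R$ uniform and $P$ positive.

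List $P$ in decreasing order. Choose a positive rational law $P^+$ near $P$ whose partial sums, in that order, are at least those of $P$. Then $P^+$ majorizes $P$. A vector majorized by another is a convex combination of the rearrangements of that other [19, Chapter 2], so part 1 of Lemma 3 gives $[P^+,R]\succeq[P,R]$.

*Approximation from above, in general.* Call the rows and columns of the support of $P_{ab}$ its *lines*. Say that the support is *connected* if any two of its cells can be joined by moves within lines.

We first reduce to connected support. Let $b_1$ consist of $b$ and an independent fair bit. Let $\pi$ be an independent random permutation of the alphabet of $b_1$ that takes every possible value and is the identity with probability close to one. By (R2) and (R1),
$$(a,\pi;\pi(b_1))\succeq(a;\pi(b_1),\pi)\succeq(a;b).$$
The mutual information of the first pair is close to $I(a;b)$. Any two of its columns meet a common row, because some value of $\pi$ sends the two copies of a symbol of $b$ to those columns. So we may assume that the support is connected.

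Let $L$ be the number of lines, and fix a small rational $\eta>0$. For each line $\ell$ choose a positive law $\tau_\ell$ on it, and put
$$P_1=P_{ab}-\eta\sum_\ell\tau_\ell.$$
For small $\eta$, this is positive on the support of $P_{ab}$. By connectedness, the zero-sum vectors on individual lines span all zero-sum vectors on the support. As the $\tau_\ell$ vary, $P_1$ therefore ranges over a relatively open set of vectors on the support with total mass $1-\eta L$. This mass is rational, so we may choose $P_1$ rational.

Let $(a^+,b^+)$ equal $(i,j)$ with probability $P_1(i,j)$ and, for each line $\ell$, equal $(\ell,\ell)$ with probability $\eta$. This law is rational, and its mutual information tends to $I(a;b)$ as $\eta\to0$.

Let each side keep an ordinary symbol and replace a label $\ell$ by a sample from its own marginal of $\tau_\ell$. A law supported on one row or one column is a product law, so the outputs have law $P_1+\eta\sum_\ell\tau_\ell=P_{ab}$. Hence $(a^+;b^+)\succeq(a;b)$ by (R1). Take $P^+=P_{a^+b^+}$ and $R^+=P_{a^+}\times P_{b^+}$. ∎
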